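# MINIMIZING NONCONVEX NONSMOOTH FUNCTIONS VIA ORDERED BUNDLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a bundle method for locally Lipschitz functions with a bounded level set. It stops with subgradients that are ordered along a short path and whose partial sums are all small. This implies approximate Goldstein stationarity and is strictly stronger, since it also limits descent along every Lipschitz vector field.

A deterministic version terminates for weakly semismooth functions and, more generally, for functions with a minimal generalized gradient. The number of its searches is bounded independently of the dimension. If the oracle returns the gradient almost everywhere, a randomized version needs, in expectation, the same order of calls as the best dimension-free methods need for Goldstein stationarity alone.

As an application, a convex function composed with an unknown, well-conditioned $C^{1,1}$ submersion and having a bounded level set is minimized to accuracy $\zeta$ with $O(\zeta^{-2})$ calls.

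**Key words.** nonsmooth optimization, bundle methods, Goldstein stationarity, oracle complexity, hidden convexity

**AMS subject classifications.** 90C26, 65K05, 90C60

## 1. Introduction.

A bundle method stops when some convex combination of nearby subgradients is small. Fuduli, Gaudioso, and Giallombardo [10, Theorem 4.3] proved that, if $f$ is weakly semismooth and its initial level set is compact, their method stops after finitely many iterations at a point $y$ such that

$$\|g^*\|\le\delta\quad\text{for some } g^*\in\partial^G_\epsilon f(y).\tag{1.1}$$

Here $\partial^G_\epsilon f$ is the subdifferential of Goldstein [11].

The cost of reaching (1.1) has since been studied in depth. Let $L$ be a Lipschitz constant and $\Delta$ the initial gap. Randomized methods need $O(\Delta L^2/(\epsilon\delta^3))$ oracle calls [20, 7, 19, 5], and Kornowski [14] has given a lower bound of the same order. A method that does not require $L$ appears in [21]. Kong and Lewis [13] obtain this order for the number of line searches of a deterministic method. For general Lipschitz functions, deterministic methods admit no dimension-free bound on the number of calls [12], and in fact need exponentially many [15, 8].

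There is thus little room in the rate, but there is room in the conclusion. Condition (1.1) can hold far from any point with a small subgradient [16]. It only tests descent along a *constant* direction, so it can hold on the sloping floor of a curved valley, and a smooth change of variables can destroy it.

We strengthen the theorem of [10] as follows.

- **Conclusion.** Our method stops with an ordered bundle, called a chain. A chain implies (1.1) and also tests all vector fields of norm at most $1$ and Lipschitz constant $1/\epsilon$ (Lemma 2.2).
- **Cost.** A chain is found with $O((L/\delta)^2(1+\Delta/(\epsilon\delta)))$ deterministic searches. If the oracle returns the gradient almost everywhere, the same order of expected oracle calls suffices (Theorem 4.4). To deduce the vector field test from (1.1) one must shrink the radius to order $\epsilon\delta/L$ (Example 2.3), which multiplies the published bounds by $L/\delta$.
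- **Hypothesis.** For deterministic termination, weak semismoothness can be replaced by minimality of the generalized gradient. Minimality is also necessary, if the result is to hold for all smooth perturbations of $f$ under the local form of the level set assumption used below (Theorem 4.5).

The factor $L/\delta$ matters for functions that are convex in unknown coordinates. For these, Fatkhullin, He, and Hu [9] reach accuracy $\zeta$ with $\tilde O(\zeta^{-3})$ subgradients. They allow noise and constraints, and they assume weak convexity of $f$ rather than smoothness of the coordinates. For unconstrained problems with an exact oracle and well-conditioned $C^{1,1}$ coordinates we obtain the optimal order $\zeta^{-2}$ (Corollary 5.3).

Several ingredients are borrowed. Our recursion is a heavy-ball iteration of the kind produced by the online-to-nonconvex conversion of Cutkosky, Mehta, and Orabona [5]. Sampling on a perturbed segment comes from [20, 7, 19], and the bisection follows [17, 13]. Minimal generalized gradients are studied by Borwein and Moors [3]. Averages of subgradients against test functions appear, asymptotically, in the oscillation compensation of Bolte, Pauwels, and Ríos-Zertuche [2], and vector fields serve as deviations in game theory [1]. Our contribution is the chain, the bound on its cost, the exact hypothesis for termination, and the consequences in section 5.

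Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $B(y,\epsilon)$ is a closed ball, and $\partial f$ is Clarke's generalized gradient [4].

## 2. The model.

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz. A call to the oracle at $x$ returns $f(x)$ and one vector $g(x)\in\partial f(x)$, over which we have no control. We write

$$\partial^G_\epsilon f(y)=\operatorname{conv}\bigcup_{x\in B(y,\epsilon)}\partial f(x).$$

In (1.1) the order of the subgradients plays no role. We shall keep track of it.

**Definition 2.1.** An *$(\epsilon,\delta)$-chain at $y$* is a sequence $(z_i,g_i)$, $i=1,\dots,N$, with $z_1=y$ and $g_i\in\partial f(z_i)$, such that for every $k=1,\dots,N$

$$\sum_{i<k}\|z_{i+1}-z_i\|\le\frac{k\epsilon}{N},\tag{2.1}$$

$$\Big\|\frac1N\sum_{i\le k}g_i\Big\|\le\delta,\tag{2.2}$$

$$|f(z_k)-f(y)|\le\epsilon\delta.\tag{2.3}$$

**Lemma 2.2.** *An $(\epsilon,\delta)$-chain at $y$ has the following properties:*

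(i) *condition (1.1) holds;*

(ii) *if $V:B(y,\epsilon)\to\mathbb R^n$ is $K$-Lipschitz and $\|V\|\le D$, then*

$$\Big|\frac1N\sum_{i=1}^N g_i^TV(z_i)\Big|\le\delta(D+K\epsilon);\tag{2.4}$$

(iii) *for every $\theta\in(0,1]$, the set $\partial^G_{2\theta\epsilon}f(y)$ contains a vector of norm at most $\delta/\theta$.*

*Proof.* (i) Take $k=N$ in (2.1) and (2.2).

(ii) Put $p_k=\frac1N\sum_{i\le k}g_i$. Summation by parts gives

$$\frac1N\sum_{i=1}^N g_i^TV(z_i)=p_N^TV(z_N)-\sum_{k<N}p_k^T\big(V(z_{k+1})-V(z_k)\big).$$

Now apply (2.1) and (2.2).

(iii) Let $k=\lceil\theta N\rceil$. The mean of $g_1,\dots,g_k$ has norm at most $N\delta/k\le\delta/\theta$. If $k=1$, the only point involved is $y$. Otherwise $k\le2\theta N$, and (2.1) applies. □

By (iii) with $\theta=\sqrt\delta$ and upper semicontinuity of $\partial f$, any limit of points carrying chains with $\delta\to0$ is Clarke stationary, even if $\epsilon$ is kept fixed. Condition (1.1) does not have this property.

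**Example 2.3.** Let $L\ge8\delta$ and

$$f(u,v)=L\Big|v-\frac{u^2}{2\epsilon}\Big|+4\delta u .$$

Every subgradient has the form $(4\delta,0)+\sigma L(-u/\epsilon,1)$ with $|\sigma|\le1$. On the parabola $v=u^2/(2\epsilon)$ all such $\sigma$ occur. On $B(0,\epsilon)$ the subgradients have norm at most $2L$.

Take $\sigma=-1$ at the origin, and $\sigma=1$ at the point of the parabola with $u=8\epsilon\delta/L$. These two subgradients sum to zero, so

$$0\in\partial^G_rf(0)\quad\text{for all } r\ge9\epsilon\delta/L.$$

However, the field $V(u,v)=(1,u/\epsilon)$ satisfies $g^TV=4\delta$ for every subgradient at every point. Hence $f$ has no stationary point. On $B(0,\epsilon)$ we have $D+K\epsilon=\sqrt2+1<4$, so (2.4) fails for any choice of points and weights. In particular, there is no $(\epsilon,\delta)$-chain at the origin.

Conversely, suppose that (1.1) holds with radius $r$ for an $L$-Lipschitz function. The corresponding weighted average of the $g_i^TV(z_i)$ is at most $\delta D+LKr$ in absolute value. Thus $\epsilon\delta/L$ is, up to a constant, exactly the radius at which (1.1) starts to imply the test (2.4).

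## 3. The algorithm.

The input consists of $x_0$, $\epsilon>0$, and $\delta>0$. No Lipschitz constant is required. As in [10], a *main iteration* is the part of the computation during which the stability center $y$ stays fixed. We set $y=x_0$ and repeat the following procedure until it stops.

**Algorithm 3.1** (main iteration).

0. Set $N:=1$.
1. Set $k:=1$, $x_1:=z_1:=y$, $g_1:=g(y)$, and $p_1:=g_1/N$.
2. If $f(x_k)\le f(y)-\epsilon\delta/4$, set $y:=x_k$ and EXIT from the main iteration.
3. If $\|p_k\|>\delta$ or $|f(z_k)-f(y)|>\epsilon\delta$, set $N:=2N$ and go to 1.
4. If $k=N$, STOP.
5. Set
$$d_k:=-\frac{\epsilon}{N\delta}\,p_k+\xi_k,\qquad x_{k+1}:=x_k+d_k,$$
and choose $z_{k+1}$. Both $\xi_k$ and $z_{k+1}$ are specified by a search rule below. Set $g_{k+1}:=g(z_{k+1})$, $p_{k+1}:=p_k+g_{k+1}/N$, $k:=k+1$, and go to 2.

An execution of step 5 is called a *search*. The work done with one value of $N$ is a *trial*, and a trial *fails* if it ends by doubling $N$.

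Put $m_k=f(x_{k+1})-f(x_k)$. The two deterministic rules take $\xi_k=0$ and return the first tested point $z$ satisfying

$$g(z)^Td_k\ge m_k-\tau,\qquad\tau=\frac{\epsilon\delta}{8N}.\tag{3.1}$$

**(S1) Bisection.** Test $x_k+d_k$. If it is rejected, let $\phi(t)=f(x_k+td_k)-tm_k$ and $[a,b]=[0,1]$. Repeatedly test $x_k+td_k$ with $t=(a+b)/2$. After a rejection, set $a:=t$ if $\phi(b)\ge\phi(t)$, and $b:=t$ otherwise.

**(S2) Enumeration.** Test, in a fixed order, the rational points at distance less than $\epsilon/(2N^2)$ from the segment $[x_k,x_{k+1}]$.

The third rule performs no test.

**(S3) Sampling.** Draw $\xi_k$ uniformly from $B(0,\epsilon/N^2)$ and, independently, $t$ uniformly from $(0,1)$. Set $z_{k+1}:=x_k+td_k$.

Each displacement starts from the previous point rather than from the center, and this is what orders the bundle. The chain conditions are checked as the chain is built, so only a fixed number of vectors must be stored. Rule (S2) is not meant to be efficient. It serves to identify the weakest hypothesis for termination.

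## 4. Convergence.

Let $\mathcal F_0$ be the set of points that can be reached from $x_0$ by finitely many jumps of length at most $\epsilon$, each landing in $\{f\le f(x_0)\}$. Let $\Omega=\bigcup_{y\in\mathcal F_0}B(y,\epsilon)$. Our standing assumption is the following.

**(A0)** The gap $\Delta=f(x_0)-\inf_{\mathcal F_0}f$ is finite, and all subgradients at points of $\Omega$ have norm at most $L$, where $L\ge\delta$.

This holds if $\mathcal F_0$ is bounded, and hence under the compactness assumption of [10]. It also holds if $f$ is globally Lipschitz and bounded below.

Each search rule has its own assumption.

**(A1)** $f$ is weakly semismooth: for all $x,d$ and any choice of $g_t\in\partial f(x+td)$, the product $g_t^Td$ converges to the directional derivative $f'(x;d)$ as $t\downarrow0$.

**(A2)** $\partial f$ is minimal: if $U$ is open, $H$ is an open half-space, and $\partial f(x)$ meets $H$ for some $x\in U$, then $\partial f\subset H$ on a nonempty open subset of $U$.

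**(A3)** $g(x)=\nabla f(x)$ for almost every $x$.

*Remark.* Assumption (A1) implies the other two (compare [3]). Along a line $x+td$, the length of the interval $\{g^Td: g\in\partial f(x+td)\}$ tends to zero as $t\to t_0$, $t\ne t_0$, for every $t_0$. It is therefore positive for only countably many $t$. By Fubini's theorem in the coordinate directions, $\partial f$ is a singleton almost everywhere, which gives (A3).

Moreover, $\partial f(x)$ is the convex hull of the limits of gradients taken outside any given null set [4, Theorem 2.5.1]. So if $\partial f(x)$ meets $H$, then $\partial f$ is a singleton contained in $H$ at points arbitrarily near $x$. Upper semicontinuity gives (A2). This argument applies whenever $\partial f$ is almost everywhere a singleton, for instance to $x^2\sin(1/x)$, which violates (A1).

**Lemma 4.1.** *A search is finite with rule (S1) under (A1), and with rule (S2) under (A2).*

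*Proof.* We drop the index $k$. If $d=0$, the first test succeeds, so let $d\neq0$.

Suppose that (S1) does not end. The intervals $[a_j,b_j]$ shrink to a point $t^*$, and $\phi(b_j)\ge\phi(a_j)$ for all $j$. Every $b_j$ and every nonzero $a_j$ has been rejected. Put $z^*=x+t^*d$. For each $j$, at least one of the following holds:

$$b_j>t^*\ \text{ and }\ \phi(b_j)\ge\phi(t^*),\qquad\text{or}\qquad a_j<t^*\ \text{ and }\ \phi(a_j)\le\phi(t^*).$$

If the first holds infinitely often, then $f'(z^*;d)\ge m$. But (A1) and the rejection of the $b_j$ give $f'(z^*;d)\le m-\tau$. If the second holds infinitely often, then $f'(z^*;-d)\le-m$ and $a_j>0$ eventually. But (A1) and the rejection of the $a_j$ give $f'(z^*;-d)\ge-m+\tau$. Both cases are impossible.

For (S2), Lebourg's mean value theorem [4, Theorem 2.3.7] gives a point of the segment with a subgradient $g$ such that $g^Td=m$. Apply (A2) to the open tube around the segment and to $H=\{g:g^Td>m-\tau\}$. Then (3.1) holds on a nonempty open subset of the tube, and this subset contains a rational point. □

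**Lemma 4.2.** *All points used in a main iteration lie in $B(y,\epsilon)$. If the algorithm stops, the pairs $(z_i,g_i)$ of the last trial form an $(\epsilon,\delta)$-chain at $y$.*

*Proof.* At step 5 we have $\|p_k\|\le\delta$. Hence, under each rule and for each candidate point $z$,

$$\|z-x_k\|+\|x_{k+1}-z\|\le\frac\epsilon N+\frac\epsilon{N^2}.\tag{4.1}$$

For $k\le N$, the polygon $y,z_2,x_2,\dots,z_k,x_k$ therefore has length at most $(k-1)(N+1)\epsilon/N^2\le k\epsilon/N$. This proves the first claim and (2.1). Conditions (2.2) and (2.3) are checked at step 3 for every $k$. □

In particular, all centers lie in $\mathcal F_0$. Define the linearization errors

$$\alpha_k=f(x_{k+1})-f(x_k)-g_{k+1}^Td_k .$$

**Lemma 4.3.** *Assume (A0). A trial with $N\ge12L^2/\delta^2$ cannot fail at an index $k$ for which $\sum_{i<k}\alpha_i\le\epsilon\delta/8$.*

*Proof.* Consider

$$E_k=f(x_k)-f(y)+\frac{\epsilon}{2\delta}\|p_k\|^2 .$$

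We have $E_1\le\epsilon L^2/(2\delta N^2)$. Since $\frac{\epsilon}{N\delta}p_i=\xi_i-d_i$,

$$E_{i+1}-E_i=\alpha_i+g_{i+1}^T\xi_i+\frac{\epsilon\|g_{i+1}\|^2}{2\delta N^2}.$$

Summing and using $L\ge\delta$, we obtain

$$E_k\le\frac{\epsilon\delta}8+\frac{L\epsilon}N+\frac{\epsilon L^2}{2\delta N}\le\frac{\epsilon\delta}8+\frac{3\epsilon L^2}{2\delta N}\le\frac{\epsilon\delta}4.$$

If step 3 is reached, then $f(x_k)-f(y)>-\epsilon\delta/4$. It follows that $\|p_k\|<\delta$ and $|f(x_k)-f(y)|\le\epsilon\delta/4$. By (4.1),

$$|f(z_k)-f(x_k)|\le 2L\epsilon/N\le\epsilon\delta/6 .$$

Neither condition of step 3 is met. □

We can now state the main result.

**Theorem 4.4.** *Let $\epsilon,\delta>0$, assume (A0), and put $M=1+4\Delta/(\epsilon\delta)$. In each of the following cases the algorithm stops, after at most $M$ main iterations, with an $(\epsilon,\delta)$-chain at a point $y\in\mathcal F_0$. In particular, (1.1) and (2.4) hold.*

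(i) *With (S1) under (A1), or with (S2) under (A2), it makes finitely many oracle calls and at most $48ML^2/\delta^2$ searches.*

(ii) *With (S3) under (A3), it stops with probability one. The expected number of searches is at most $6144\,ML^2/\delta^2$, and each search takes two oracle calls.*

(iii) *Suppose that, for some $\nu\ge0$,*

$$f(x)\ge f(z)+g^T(x-z)-\frac\nu2\|x-z\|^2\tag{4.2}$$

*whenever $x,z$ lie in a common ball $B(y,\epsilon)$ with $y\in\mathcal F_0$, and $g\in\partial f(z)$. Then with (S1) the number of oracle calls is at most*

$$1+M\Big(\frac{48L^2}{\delta^2}+\frac{16\nu\epsilon}{\delta}\Big).$$

*Proof.* Each exit lowers $f(y)$ by at least $\epsilon\delta/4$, so there are at most $M$ main iterations. By Lemma 4.2, it remains to bound the work in one of them.

(i) Searches are finite by Lemma 4.1, and (3.1) gives $\alpha_i\le\epsilon\delta/(8N)$. By Lemma 4.3, no trial with $N\ge12L^2/\delta^2$ fails. The last value of $N$ is thus below $24L^2/\delta^2$, and the sum of all values used is below $48L^2/\delta^2$.

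(ii) Condition on the history before a search. For each $t>0$, the point $x_k+td_k$ has a density. By (A3) and Fubini's theorem, for almost every $\xi_k$ the oracle returns the gradient at almost every point of the segment. For such $\xi_k$,

$$\int_0^1g(x_k+td_k)^Td_k\,dt=f(x_{k+1})-f(x_k).$$

Hence $\alpha_k$ has conditional mean zero and conditional variance at most $L^2(2\epsilon/N)^2$.

Set $\alpha_k=0$ once the trial has ended. The partial sums then form a martingale whose final variance is at most $4L^2\epsilon^2/N$. By Doob's maximal inequality,

$$\Pr\Big(\max_{k\le N}\sum_{i<k}\alpha_i>\frac{\epsilon\delta}8\Big)\le\frac{256L^2}{N\delta^2}.$$

Let $N^*$ be the least power of two with $N^*\ge1024L^2/\delta^2$. By Lemma 4.3, a trial with $N\ge N^*$ fails with conditional probability at most $1/4$. The conditional expected number of searches in a main iteration is therefore at most

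$$N^*+\sum_{j\ge0}4^{-j}2^jN^*=3N^*\le6144L^2/\delta^2 .$$

(iii) Suppose that a bisection has reached an interval with $b-a=2^{-j}$ and is about to test its midpoint. From $\phi(b)\ge\phi(a)$ and (4.2),

$$g(x_k+bd_k)^Td_k\ge m_k-\frac\nu2\,2^{-j}\|d_k\|^2 .$$

Since $b$ was rejected and $\|d_k\|\le\epsilon/N$, we get $N<2^{-j}A$, where $A=4\nu\epsilon/\delta$. Thus every search is finite, and the count in (i) applies.

The powers of two below $2^{-j}A$ sum to at most $2^{1-j}A$. This bounds the number of midpoints of depth $j$ tested in one main iteration. Summing over $j\ge0$ gives at most $4A$ midpoints. The remaining calls are one per search, at $x_{k+1}$, and the initial call at $x_0$. □

Part (i) bounds searches rather than calls. No bound on calls that is polynomial in $n$ and the other parameters is possible there, even for $C^1$ functions [15].

Finally, we show in what sense (A2) cannot be weakened.

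**Theorem 4.5.** *For a locally Lipschitz $f$, the following are equivalent:*

(a) *$f$ satisfies (A2);*

(b) *for every $q\in C^\infty(\mathbb R^n)$, every oracle for $f+q$, and all $x_0$ and $\epsilon,\delta>0$ for which the set $\mathcal F_0$ of $f+q$ is bounded, some convex combination of vectors returned by the oracle verifies (1.1) for $f+q$ at some point.*

*Proof.* Since $\nabla q$ is continuous, (A2) passes from $f$ to $f+q$: shrink $U$ and shift $H$. So (a) implies (b) by Theorem 4.4(i).

Suppose that (A2) fails for $U$ and $H=\{g:g^Te>a\}$, where $\|e\|=1$. The set $\{x:\partial f(x)\subset H\}$ is open, so it does not meet $U$. We can therefore choose an oracle with $g(x)^Te\le a$ throughout $U$.

On the other hand, Clarke's directional derivative in the direction $e$ exceeds $a$ at some point of $U$. Hence there are $t,\delta>0$ and a segment $[u,u+te]\subset U$ with

$$f(u+te)-f(u)>(a+2\delta)t.$$

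Since $g$ is locally bounded, a partition of unity gives a smooth function $b$ with $b(x)\ge g(x)^Te+2\delta$ everywhere and $b=a+2\delta$ on this segment. By adding a nonnegative bump supported away from the segment, we may also arrange that

$$\int_{-1}^0b(u+se)\,ds>f(u)-f(u-e).$$

Write $x=u+se+w$ with $w\perp e$. For $\lambda\ge0$ define

$$q(x)=\lambda\|w\|^2-\int_0^sb(u+s'e+w)\,ds',\qquad F=f+q.$$

Both $F(u+te)$ and $F(u-e)$ exceed $F(u)$. Consider the cylinder $Z=\{-1\le s\le t,\ \|w\|\le r\}$. For small $r$, we have $F>F(u)$ on its two ends for every $\lambda\ge0$. For large $\lambda$, the same holds on its lateral boundary. By compactness, $F>F(u)$ within some distance $\epsilon>0$ of the boundary of $Z$. With $x_0=u$, the set $\mathcal F_0$ of $F$ is thus contained in $Z$.

The oracle $g+\nabla q$ for $F$ satisfies $(g+\nabla q)^Te\le-2\delta$ everywhere. Every convex combination of its answers has norm at least $2\delta$, so (b) fails. □

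## 5. Changes of variables and global rates.

We now use (2.4) to exploit structure that the algorithm does not know. Consider the following condition on an open convex set $W$.

**(C)** On $W$ we have $f=h\circ c$, where $h:\mathbb R^m\to\mathbb R$ is locally Lipschitz, $m\le n$, and $c:W\to\mathbb R^m$ is differentiable. The Jacobian $J$ of $c$ is $\beta$-Lipschitz, and its $m$ singular values lie in $[1,\Lambda]$.

The lower bound $1$ is a normalization. By the chain rule [4, Theorem 2.3.10], each $g\in\partial f(x)$ has the form $g=J(x)^Ts$ with $s\in\partial h(c(x))$, and then $\|s\|\le\|g\|$.

The right inverse $J^\dagger=J^T(JJ^T)^{-1}$ has norm at most $1$. It is $2\beta$-Lipschitz, because

$$J_1^\dagger-J_2^\dagger=J_1^\dagger(J_2-J_1)J_2^\dagger-(I-J_1^\dagger J_1)(J_2-J_1)^T(J_2J_2^T)^{-1}.$$

For $w\in W$ define

$$V_w(x)=J(x)^\dagger\big(c(x)-c(w)\big).$$

On any subset of $W$ where $\|c(x)-c(w)\|\le D$, we have

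$$\|V_w\|\le D,\qquad \operatorname{Lip}V_w\le\Lambda+2\beta D,\qquad g^TV_w(x)=s^T\big(c(x)-c(w)\big).\tag{5.1}$$

**Proposition 5.1.** *Suppose that there is an $(\epsilon,\delta)$-chain at $y$, and that (C) holds with $W\supset B(y,\epsilon)$ and $\beta\epsilon\le1$.*

(i) *The set $\partial^G_{\Lambda\epsilon}h(c(y))$ contains a vector of norm at most $3\delta$.*

(ii) *If $h+\frac\rho2\|\cdot\|^2$ is convex for some $\rho\ge0$, then $f$ has a subgradient of norm at most $9\Lambda\delta+2\rho\Lambda^2\epsilon$ at some point of $B(y,\epsilon)$.*

*Proof.* (i) Write $g_i=J(z_i)^Ts_i$. For a unit vector $e$, apply (2.4) to $V=J^\dagger e$. This gives $|\frac1N\sum_is_i^Te|\le\delta(1+2\beta\epsilon)\le3\delta$. Also $\|c(z_i)-c(y)\|\le\Lambda\epsilon$.

(ii) Let $w\in B(y,\epsilon)$ and $D=2\Lambda\epsilon$. By (5.1),

$$g_i^TV_w(z_i)\ge f(z_i)-f(w)-\rho D^2/2.$$

Averaging and using (2.3) and (2.4), we get

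$$f(y)-f(w)\le\epsilon\delta+\delta(3D+\Lambda\epsilon)+\rho D^2/2\le\epsilon\,(8\Lambda\delta+2\rho\Lambda^2\epsilon).$$

Put $\lambda=9\Lambda\delta+2\rho\Lambda^2\epsilon$. The function $f+\lambda\|\cdot-y\|$ exceeds $f(y)$ on the boundary of $B(y,\epsilon)$, so it has an interior minimizer. There $\partial f$ meets $B(0,\lambda)$. □

Neither estimate involves $L$, and one chain serves for all representations (C) at once. By Example 2.3, condition (1.1) gives no such estimates. When $c$ is the identity and $\epsilon=\delta/\rho$, part (ii) and Theorem 4.4(iii) recover the order $\rho\Delta L^2/\delta^4$ of Davis and Drusvyatskiy [6] for weakly convex functions.

To obtain global rates, we keep $\epsilon$ fixed and run the algorithm with $\delta_j=2^{-j}\|g(x_0)\|$ for $j=0,1,\dots$. Each run starts from the output of the previous one. If $g(x_0)=0$, we return $x_0$. We call this the *restarted method*.

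**Theorem 5.2.** *Let $f^*=\inf f$ be finite, and let the subgradients on $\Omega$ have norm at most $L$. Suppose that some field $V:\Omega\to\mathbb R^n$, unknown to the algorithm, is $K$-Lipschitz, has norm at most $D$, and satisfies*

$$g^TV(x)\ge f(x)-f^*\qquad\text{for all }x\in\Omega,\ g\in\partial f(x).\tag{5.2}$$

*Put $S=D+(K+1)\epsilon$. In each case of Theorem 4.4, the restarted method finds $y$ with $f(y)-f^*\le\zeta$ in*

$$O\Big(\frac S\epsilon\cdot\frac{L^2S^2}{\zeta^2}\Big)$$

*searches, in expectation for (S3). The implied constant is absolute.*

*Proof.* If $g(x_0)=0$, then $x_0$ is optimal by (5.2). Otherwise run $0$ stops at once with $N=1$. By (2.3), (2.4), and (5.2), the output $y_j$ of run $j$ satisfies

$$f(y_j)-f^*\le\epsilon\delta_j+\delta_j(D+K\epsilon)=S\delta_j .$$

Run $j\ge1$ therefore starts with a gap of at most $2S\delta_j$, and it stays in $\Omega$. It has at most $1+8S/\epsilon\le9S/\epsilon$ main iterations, each with $O(L^2/\delta_j^2)$ searches.

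Let $j^*$ be the first index with $S\delta_{j^*}\le\zeta$. If $j^*\ge1$, then $\delta_{j^*}>\zeta/(2S)$. Summing the geometric series proves the claim. □

**Corollary 5.3.** *Let $\{f\le f(x_0)\}$ have diameter at most $R$, where $R>0$. Suppose that (C) holds with $h$ convex, and that $W$ contains the closed $\epsilon$-neighborhood of this level set, where $\epsilon=\min\{R,1/\beta\}$. Let $L$ bound the subgradients of $f$ on that neighborhood. Then the deterministic restarted method with rule (S1) finds $y$ with $f(y)-\min f\le\zeta$ in*

$$1+O\Big(\Lambda^3(1+\beta R)\,\frac{L^2R^2}{\zeta^2}\Big)$$

*oracle calls, without access to $h$ or $c$.*

*Proof.* Let $w$ minimize $f$. By (5.1) and convexity of $h$, the field $V_w$ satisfies (5.2) with $D=2\Lambda R$ and $K=\Lambda+2\beta D$. Hence $S\le8\Lambda R$ and $S/\epsilon\le8\Lambda(1+\beta R)$.

For $g=J(z)^Ts\in\partial f(z)$, convexity also gives

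$$f(x)\ge f(z)+s^T\big(c(x)-c(z)\big)\ge f(z)+g^T(x-z)-\frac{\beta L}2\|x-z\|^2 .$$

So (4.2) holds with $\nu=\beta L$. Since $\nu\epsilon/\delta_j\le L/\delta_j\le L^2/\delta_j^2$, the proof of Theorem 4.4(iii) shows that each main iteration takes $O(L^2/\delta_j^2)$ calls. The count in Theorem 5.2 therefore applies to calls. □

This class contains the convex functions with a bounded level set, for which order $L^2R^2/\zeta^2$ calls are necessary in high dimension [18, section 3.2.1]. The dependence on $\zeta$ is thus optimal among dimension-free bounds. We do not claim that the dependence on $\Lambda$ and $\beta$ is optimal, and we have not tested the method numerically.
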